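# The worst-case precision of rounding in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how small the complementarity gap must be, in the worst case, before an interior solution of a semidefinite optimization problem displays the optimal partition. For problems of order $n$ with integer data bounded by $2^L$, $L\ge 7$, the answer is $2^{-L2^{\Theta(n^2)}}$. The classical examples give only $2^{-L2^{\Theta(n)}}$. Our problems satisfy the interior point condition and are strictly complementary. A method that moves along line segments in a polynomially wide neighborhood of the central path needs $2^{\Omega(n^2)}$ iterations to approach their optimal set.

The same construction gives strictly feasible linear matrix inequalities of order $n$ all of whose solutions require $L2^{\Omega(n^2)}$ bits. A second construction gives $Ln^{\Omega(m)}$ bits with $m$ variables, for $4\le m\le n^{1-\alpha}$ and fixed $\alpha>0$. Both bounds exceed that of Khachiyan's example and are optimal up to the constant in the exponent. Finally, we show that the sign of an integer computed by $s$ arithmetic operations is decided by a semidefinite problem of order $\mathcal O(\sqrt s)$.

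## 1 Introduction

In linear optimization (LO), an interior point method (IPM) can be stopped after polynomially many iterations. Once the complementarity gap is exponentially small in the input length, the large variables are separated from the small ones. The optimal partition can then be read off, and a projection gives an exact optimal solution, see Ye [24] and Roos, Terlaky, and Vial [19]. Illés, Peng, Roos, and Terlaky [9] did the same for $P_*(\kappa)$ linear complementarity problems.

Mohammad-Nezhad and Terlaky [12, 13] carried this program over to semidefinite optimization (SDO). Their rounding procedure starts when the gap is below a threshold. The threshold depends on a condition number $\sigma$ and on the exponent in Sturm's error bound [22], which is at least $2^{1-n}$ for matrices of order $n$. The cost of the whole approach therefore depends on how small the threshold can be for integer data bounded by $2^L$.

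The known bounds on such quantities are far apart. Real algebraic geometry gives upper bounds in which the number of matrix entries appears in the exponent, see e.g., [3, 7]. In particular, Porkolab and Khachiyan [17] proved that a feasible system with $m$ constraints has a solution whose norm has logarithm at most $Ln^{\mathcal O(\min\{m,n^2\})}$.

The lower bounds known to us come from Khachiyan's chain $x_{i+1}\ge x_i^2$, see [18]. Each squaring uses a new row of the matrix, so the chain gives only $L2^{\Omega(\min\{m,n\})}$. Pataki and Touzov [16] showed that chains of this type are governed by a degree of singularity, which is at most $n$, and that each link has exponent at most 2. This suggests that $2^{\min\{m,n\}}$ might be the true order.

In this paper, we show that it is not. We prove the following results.

- There are strictly complementary problems, satisfying the interior point condition, with $\sigma\le 2^{-L2^{\Omega(n^2)}}$. Until the gap reaches this level, the solutions near the central path display a wrong partition. A polygonal path in a polynomially wide neighborhood needs $2^{\Omega(n^2)}$ segments to get there (Theorem 3). These bounds are sharp up to the constant in the exponent (Theorem 2).
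- The smallest solution of a strictly feasible linear matrix inequality (LMI) can require $L2^{\Theta(n^2)}$ bits. With $4\le m\le n^{1-\alpha}$ variables, it can require $Ln^{\Theta(m)}$ bits. For all large $m$ and $n$, the bound $Ln^{\mathcal O(\min\{m,n^2\})}$ is sharp up to a factor $\mathcal O(\log n)$ in the exponent (Theorems 4 and 5, Corollary 1).
- The problem PosSLP [2] with $s$ operations reduces to feasibility, and to the identification of the optimal partition, in order $\mathcal O(\sqrt s)$ (Theorem 6). The reduction of Tarasov and Vyalyi [23] uses at least one row per operation.

The main idea is that complementarity enforces a product of two matrices, and one such product has room for $\Omega(n^2)$ consecutive squarings. Several ingredients have precedents. We place the squarings on three-term progressions, as in the graphs of Ruzsa and Szemerédi [20] and in Strassen's degeneration of matrix multiplication [21]. We order the progressions by slope, a device used for path systems by Bodwin, Hoppenworth, and Trabelsi [5]. Lemma 2 is an explicit instance of the stability of tight relaxations, cf. [6]. The use of duality to force the value of a computation comes from [23]. The count of segments uses the model of [1] and the square-root obstruction of [14].

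The paper is organized as follows. Section 2 recalls the optimal partition and derives the upper bounds. Section 3 presents the construction and the lower bound for identification. Section 4 treats the size of feasible solutions, and Section 5 treats straight-line programs. Section 6 contains concluding remarks.

## 2 Preliminaries

Let $\mathbb S^n$ be the space of symmetric matrices of order $n$. We write $\langle A,B\rangle:=\operatorname{tr}(A^TB)$ and $\|A\|:=\langle A,A\rangle^{1/2}$. The symbol $\oplus$ denotes a block diagonal sum, $\dagger$ the adjoint of a linear map, and $\lambda_{[i]}$ the $i^{\rm th}$ largest eigenvalue. Logarithms are to base 2. We consider the pair

$$(P)\quad \min\{\langle C,X\rangle \mid \langle A^i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(D)\quad \max\Big\{b^Ty \ \Big|\ \sum_{i=1}^m y_iA^i+S=C,\ S\succeq 0\Big\},$$

where $n\ge2$ and the matrices $A^i\in\mathbb S^n$ are linearly independent. We say that the data have *size* $L$ if all entries are integers of absolute value at most $2^L$. The *interior point condition* requires a feasible solution with $X,S\succ0$.

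Under this condition, let $(X^*,y^*,S^*)$ be an optimal solution for which $\operatorname{rank}(X^*+S^*)$ is maximal. The *optimal partition* consists of the range $\mathcal B$ of $X^*$, the range $\mathcal N$ of $S^*$, and $\mathcal T:=(\mathcal B+\mathcal N)^\perp$. Their dimensions are $n_{\mathcal B}$, $n_{\mathcal N}$, and $n_{\mathcal T}$. The problem is *strictly complementary* if $n_{\mathcal T}=0$. The condition number of [12, 13] is

$$\sigma:=\min\Big\{\max_X\lambda_{[n_{\mathcal B}]}(X),\ \max_S\lambda_{[n_{\mathcal N}]}(S)\Big\}>0.$$

The maxima are taken over the optimal sets, which are compact, and a term is omitted if its subspace is zero.

The central solution $(X(\mu),y(\mu),S(\mu))$ is the feasible solution with $XS=\mu I$. As $\mu\to0$, it converges to an optimal solution with ranks $n_{\mathcal B}$ and $n_{\mathcal N}$ [8]. For any feasible solution we put $\mu:=\langle X,S\rangle/n$. For $\tau\ge1$, the wide neighborhood of the central path is

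$$\mathcal W(\tau):=\{(X,y,S)\text{ feasible}\mid X,S\succ0,\ \lambda_{\min}(XS)\ge\mu/\tau\}.$$

It contains the neighborhood $\lambda_{\max}(XS)\le\tau\lambda_{\min}(XS)$ used in [13]. Its elements satisfy

$$S\succeq \frac{\mu}{\tau}X^{-1}.\tag{1}$$

**Theorem 1** ([12], see Theorem 2 in [13]). *Assume the interior point condition. If $n\mu\le1$, then $\lambda_{[i]}(X(\mu))\ge\sigma/n$ for $i\le n_{\mathcal B}$, and $\lambda_{[i]}(S(\mu))\ge\sigma/n$ for $i\le n_{\mathcal N}$. The eigenvectors that correspond to $\mathcal B$, $\mathcal N$, and $\mathcal T$ can be told apart if*

$$\mu<\min\Big\{\frac1n\Big(\frac{\sigma}{cn^{3/2}}\Big)^{1/\gamma},\ \frac{\sigma^2}{n^2},\ \frac1n\Big\},\tag{2}$$

*where $c$ and $\gamma$ are the constant and the exponent of a Hölderian error bound for the optimal set.*

The upper bounds against which we measure our constructions are standard consequences of quantifier elimination, cf. [12, 17]. We include the short derivation.

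**Lemma 1.** *Let $J\subseteq\mathbb R$ be defined by an existential formula with $N$ quantified variables. Suppose that its polynomials have degree at most $d\ge2$ and integer coefficients of at most $\ell$ bits. Then every nonzero boundary point $t$ of $J$ satisfies $\big|\log|t|\big|\le \ell d^{\mathcal O(N)}$.*

*Proof.* By Theorem 14.16 in [4], $J$ has a quantifier-free description by univariate integer polynomials whose coefficients have $\ell d^{\mathcal O(N)}$ bits. A boundary point is a root of a nonzero polynomial in this description. The claim follows from Cauchy's bounds on roots. □

**Theorem 2.** *Let the data have size $L$.*

*(a) If $(D)$ is feasible, then it has a feasible solution with $\log\|y\|\le L\min\{2^{\mathcal O(n^2)},n^{\mathcal O(m)}\}$.*

*(b) Under the interior point condition, $\log(1/\sigma)\le L2^{\mathcal O(n^2)}$. Moreover, there are $\theta,\bar\mu\ge2^{-L2^{\mathcal O(n^2)}}$, depending only on $n$ and $L$, such that for $\mu<\bar\mu$ exactly $n_{\mathcal B}$ eigenvalues of $X(\mu)$ and exactly $n_{\mathcal N}$ eigenvalues of $S(\mu)$ are at least $\theta$.*

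*Proof.* A matrix is positive semidefinite if and only if it has the form $VV^T$. For $X\succeq0$ and $t>0$, we have $\lambda_{[j]}(X)\ge t$ if and only if $X-tQQ^T\succeq 0$ for some $Q$ with $Q^TQ=I_j$. Since $m\le n^2$, each set below is defined by an existential formula of bounded degree with $\mathcal O(n^2)$ variables.

For (a), apply Lemma 1 to the set of $t$ such that $\|y\|^2\le t$ for some feasible $y$. For the second bound, express $C-\sum_i y_iA^i\succeq0$ by the signs of the coefficients of its characteristic polynomial. Then $N=m$, $d=n$, and $\ell=\mathcal O(n(L+\log n))$.

For (b), apply Lemma 1 to the set of $t>0$ such that $\lambda_{[n_{\mathcal B}]}(X)\ge t$ for some feasible solution with $XS=0$, and likewise for $S$. This bounds $\sigma$. Hence we can fix a power of two $\theta=2^{-L2^{\mathcal O(n^2)}}$ with $\theta\le\sigma/n$.

The set of $\mu>0$ with $\lambda_{[n_{\mathcal B}+1]}(X(\mu))\ge\theta$ is bounded away from zero, because the limit of $X(\mu)$ has rank $n_{\mathcal B}$. By Lemma 1 with $\ell=L2^{\mathcal O(n^2)}$, this set is empty or has infimum at least $2^{-L2^{\mathcal O(n^2)}}$. The same holds for $S(\mu)$. Theorem 1 completes the proof. □

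## 3 A lower bound for the identification of the optimal partition

We first show that SDO solves a class of quadratic matrix equations. We then design one such equation that performs quadratically many squarings.

### 3.1 A quadratic matrix equation

Let $\mathcal G(Z)=G_0+\mathcal G_1(Z)$ be an affine map from $\mathbb S^q$ to $\mathbb R^{p\times q}$ with linear part $\mathcal G_1$. We call it *admissible* if

$$\|G_0\|\le\tfrac1{32},\qquad \mathcal G_1(I)=0,\qquad \|\mathcal G_1(Z)\|\le2\|Z\|\ \text{ for all } Z.$$

For $Z\in\mathbb S^q$, $Y\in\mathbb S^p$, and $W\in\mathbb R^{p\times q}$, define

$$X_{\mathcal G}(Z):=\begin{bmatrix}I_p&\mathcal G(Z)\\ \mathcal G(Z)^T&Z\end{bmatrix},\qquad S_{\mathcal G}(Y,W):=\begin{bmatrix}Y&W\\ W^T&I_q-2\mathcal G_1^\dagger(W)\end{bmatrix}.$$

Then $X_{\mathcal G}(I)\succ0$ and $S_{\mathcal G}(I,0)=I$. The bilinear terms cancel in the inner product, so

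$$g(Z,Y,W):=\langle X_{\mathcal G}(Z),S_{\mathcal G}(Y,W)\rangle=\operatorname{tr}Z+\operatorname{tr}Y+2\langle G_0,W\rangle.\tag{3}$$

**Lemma 2.** *Let $\mathcal G$ be admissible.*

*(a) The iteration $Z\mapsto\mathcal G(Z)^T\mathcal G(Z)$, started at $0$, converges to a fixed point $Z^*$ with $\|\mathcal G(Z^*)\|\le1/16$. The matrix $X_{\mathcal G}(Z^*)$ is positive semidefinite of rank $p$.*

*(b) Let $\Pi$ be the orthogonal projector onto the null space of $X_{\mathcal G}(Z^*)$. There are $Y^*,W^*$ such that $S_{\mathcal G}(Y^*,W^*)\succeq\frac23\Pi$ and $g(Z,Y^*,W^*)=\operatorname{tr}(Z-Z^*)$ for all $Z$.*

*(c) If $X_{\mathcal G}(Z)\succeq0$, then $\|Z-Z^*\|\le2\operatorname{tr}(Z-Z^*)$.*

*Proof.* On the ball $\|Z\|\le1/64$ we have $\|\mathcal G(Z)\|\le1/16$. Thus the iteration maps the ball into itself, with Lipschitz constant at most $2\cdot\frac1{16}\cdot2=\frac14$. This gives $Z^*$. With $G:=\mathcal G(Z^*)$ we have $X_{\mathcal G}(Z^*)=[I\ \ G]^T[I\ \ G]$, which proves (a).

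Define $\mathcal K(\Delta):=G^T\mathcal G_1(\Delta)+\mathcal G_1(\Delta)^TG$ on $\mathbb S^q$. Both $\|\mathcal K(\Delta)\|$ and $|\operatorname{tr}\mathcal K(\Delta)|$ are at most $\|\Delta\|/4$. The second bound says that $\|\mathcal K^\dagger(I)\|\le1/4$. Hence $\Lambda:=\sum_{j\ge0}(\mathcal K^\dagger)^j(I)$ satisfies

$$\Lambda-\mathcal K^\dagger(\Lambda)=I,\qquad \|\Lambda-I\|\le\tfrac13,\qquad\Lambda\succeq\tfrac23I.$$

The columns of $H:=\begin{bmatrix}-G\\ I_q\end{bmatrix}$ span the null space of $X_{\mathcal G}(Z^*)$, and $H^TH\succeq I$. Therefore $H\Lambda H^T\succeq\frac23\Pi$. Since $\mathcal K^\dagger(\Lambda)=2\mathcal G_1^\dagger(G\Lambda)$, we have $H\Lambda H^T=S_{\mathcal G}(Y^*,W^*)$ for $Y^*:=G\Lambda G^T$ and $W^*:=-G\Lambda$.

For $\Delta:=Z-Z^*$, multiplication gives

$$R:=H^TX_{\mathcal G}(Z)H=\Delta-\mathcal K(\Delta).$$

Thus $g(Z,Y^*,W^*)=\langle\Lambda,R\rangle=\operatorname{tr}\Delta$, which proves (b). If $X_{\mathcal G}(Z)\succeq0$, then $R\succeq0$, and

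$$\operatorname{tr}\Delta=\langle\Lambda,R\rangle\ge\tfrac23\operatorname{tr}R\ge\tfrac23\|R\|\ge\tfrac12\|\Delta\|.$$

This proves (c). □

### 3.2 Product tables

A *product table of size $k$* is a matrix $G=[U\ \ V]$ with $U\in\mathbb R^{2k\times k}$ and $V\in\mathbb R^{2k\times3k}$, filled as follows. It has $k^2$ *slots* $(i,d)$, where $1\le i,d\le k$. We call $d$ the *slope* of the slot and give the slot the number $t:=(d-1)k+i$. Slot $t$ has two *inputs* $\alpha_t$ and $\beta_t$, which are placed at

$$U_{i+d,\,i}:=\alpha_t,\qquad V_{i+d,\,i+2d}:=\beta_t.$$

All other entries are zero. The *output* of slot $t$ is the entry $\omega_t(Z):=Z_{i,\,k+i+2d}$ of $Z\in\mathbb S^{4k}$. Different slots use different positions in $U$, in $V$, and above the diagonal of $Z$.

**Lemma 3.** *If $Z=G^TG$, then $\omega_t(Z)$ equals $\alpha_t\beta_t$ plus at most $k$ further products of two entries of $G$. No position of $G$ occurs in two of these products. Each of them has a factor that is an input of a slot of larger slope than slot $t$.*

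*Proof.* We have $\omega_t(Z)=\sum_jU_{j,i}V_{j,i+2d}$. In a nonzero term, the two factors belong to slots of slopes $j-i$ and $i+2d-j$. These slopes add up to $2d$. If both equal $d$, then the term is $\alpha_t\beta_t$. Otherwise one of them exceeds $d$. □

We now feed each output into the next slot. The unwanted products in Lemma 3 then contain a number computed later, which is small enough to make them harmless.

Let $0<\varepsilon\le1/64$. The *squaring table* is the product table $\mathcal G(Z)$ with $\alpha_t=\beta_t=x_t(Z)$, where

$$x_1(Z):=\varepsilon,\qquad x_{t+1}(Z):=\omega_t(Z),\quad t=1,\dots,k^2.$$

It is admissible, because $\|G_0\|=\sqrt2\,\varepsilon$, $\|\mathcal G_1(Z)\|\le\|Z\|$, and $\mathcal G_1$ involves only off-diagonal entries.

**Lemma 4.** *The fixed point of the squaring table satisfies*

$$\varepsilon^{2^{t-1}}\le x_t(Z^*)\le\tfrac12(2\varepsilon)^{2^{t-1}},\qquad t=1,\dots,k^2+1.$$

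*Proof.* All iterates in Lemma 2(a) have nonnegative entries. Suppose that an iterate satisfies $\sum_{t\ge2}x_t\le\varepsilon$. The outputs of the next iterate are distinct entries of $U^TV$, so their sum is at most $(\sum_t\alpha_t)(\sum_t\beta_t)\le4\varepsilon^2\le\varepsilon$. By induction, the numbers $x_t:=x_t(Z^*)$ are nonnegative and $\sum_{t\ge2}x_t\le\varepsilon$. In particular, the entries of $\mathcal G(Z^*)$ add up to at most $4\varepsilon$.

Put $\bar x_t:=\max_{r\ge t}x_r$, so that $\bar x_1=\varepsilon$. A slot of larger slope has a larger number. Hence Lemma 3 gives

$$x_r^2\le x_{r+1}\le x_r^2+4\varepsilon\bar x_{r+1},\qquad r=1,\dots,k^2.$$

The left inequality gives the lower bound. Taking the maximum over $r\ge t$ on the right gives $\bar x_{t+1}\le\bar x_t^2+4\varepsilon\bar x_{t+1}$. Therefore $2\bar x_{t+1}\le(2\bar x_t)^2$, and the upper bound follows. □

For $k\ge2$ and $L\ge7$, we take $\varepsilon:=2^{1-L}$ and $\xi:=x_{k^2+1}$. Then

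$$0<\delta:=\xi(Z^*)\le\tfrac12\,2^{-(L-2)2^{k^2}}\le2^{-L2^{k^2-1}}.\tag{4}$$

### 3.3 The optimal partition and the central path

With the squaring table just chosen, consider the following problem in the variables $(Z,w,z)$:

$$\min\Big\{\operatorname{tr}Z+z\ \Big|\ X:=X_{\mathcal G}(Z)\oplus\big(\xi(Z)\big)\oplus\begin{bmatrix}1&w\\ w&z\end{bmatrix}\oplus\big(w+\xi(Z)\big)\succeq0\Big\}.\tag{5}$$

Its order is $n=6k+4$. Each entry of $X$ other than $Z$, $w$, and $z$ is prescribed by one equation, and these equations are linearly independent. After clearing denominators, (5) has the form $(P)$ with data of size $L$.

**Theorem 3.** *Let $k\ge2$, $L\ge7$, and $n=6k+4$. Problem (5) satisfies the interior point condition, is strictly complementary, and has*

$$\sigma\le\delta\le2^{-L2^{k^2-1}}.$$

*Furthermore, the following hold for every $\tau\ge1$.*

*(a) Every $(X,y,S)\in\mathcal W(\tau)$ with $\mu\ge\delta$ satisfies*

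$$\lambda_{[n_{\mathcal B}]}(X)\le4n\mu,\qquad\lambda_{[n_{\mathcal N}+1]}(S)\ge\frac1{4n\tau}.$$

*In particular, $S$ has distance at least $1/(4n\tau)$ from every optimal dual slack matrix.*

*(b) Every polygonal path in $\mathcal W(\tau)$ from a point with $\mu\ge\sqrt\delta$ to a point with $\mu\le\delta$ has at least*

$$\frac{L\,2^{k^2-4}}{\log(16n^2\tau)}$$

*segments.*

*Proof.* A matrix $S\succeq0$ is dual feasible if and only if $\langle S,X\rangle-\operatorname{tr}Z-z$ does not depend on $(Z,w,z)$. Let $\Xi$ be the symmetric matrix whose only nonzero entries are $1/2$ at the two positions of $\xi(Z)$ in $X_{\mathcal G}(Z)$. Then

$$(I-\Xi)\oplus\big(\tfrac12\big)\oplus\begin{bmatrix}1&-1/4\\-1/4&1\end{bmatrix}\oplus\big(\tfrac12\big)$$

is dual feasible and positive definite. For a primal interior solution, take $w=0$ and $z=1$, and obtain $Z$ from $I$ by setting the entry $\xi$ and its mirror image to $1/2$. This entry does not occur in $\mathcal G$, so $\mathcal G(Z)=G_0$ and $X\succ0$.

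By Lemma 2, the matrices

$$X^*=X_{\mathcal G}(Z^*)\oplus(\delta)\oplus\begin{bmatrix}1&0\\0&0\end{bmatrix}\oplus(\delta),\qquad S^*=S_{\mathcal G}(Y^*,W^*)\oplus(0)\oplus\begin{bmatrix}0&0\\0&1\end{bmatrix}\oplus(0)$$

are feasible, $X^*+S^*\succ0$, and $\langle X,S^*\rangle=\operatorname{tr}(Z-Z^*)+z$. Hence they form a strictly complementary optimal solution. By Lemma 2(c), $X^*$ is the only primal optimal solution. Since $\delta$ is one of its positive eigenvalues, $\sigma\le\delta$.

Now let $(X,y,S)\in\mathcal W(\tau)$ with $\mu\ge\delta$. Weak duality gives $\langle X,S^*\rangle\le n\mu$. By Lemma 2(c),

$$w^2\le z\le n\mu,\qquad\xi(Z)\le\delta+2n\mu\le(2n+1)\mu.\tag{6}$$

(a) Let $e$ be the unit vector of the second block in (5), and note that $e\in\mathcal B$. Let $\Pi'$ be the orthogonal projector onto $\mathcal N+\mathbb Re$. By Lemma 2(b) and (6),

$$\langle X,\Pi'\rangle\le\tfrac32\langle X,S^*\rangle+\xi(Z)\le4n\mu.$$

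By the Courant–Fischer theorem, at least $n_{\mathcal N}+1$ eigenvalues of $X$ are at most $4n\mu$. This is the first inequality, since $n-n_{\mathcal N}=n_{\mathcal B}$. The second follows from (1). The bound on the distance holds because optimal dual slack matrices have rank at most $n_{\mathcal N}$.

(b) Let $u:=X_{nn}=w+\xi(Z)$. We claim that

$$\frac{\sqrt\mu}{2n\tau}\le u\le4n\sqrt\mu\qquad\text{whenever }\delta\le\mu\le1.\tag{7}$$

The upper bound follows from (6). For the lower bound, let $\bar X$ be the feasible solution given by $(Z^*,\sqrt\mu,\mu)$. Its objective value exceeds the optimum by $\mu$, so

$$\sqrt\mu\,S_{nn}\le\langle\bar X,S\rangle\le(n+1)\mu.$$

By (1), $S_{nn}\ge\mu/(\tau u)$. This proves (7).

Both $u$ and $\mu=(\langle C,X\rangle-b^Ty)/n$ are affine along a segment. Suppose that a segment in $\mathcal W(\tau)$ contains points with parameters $\mu_0>\mu_1$ in $[\delta,1]$. The point between them with $\mu=\sqrt{\mu_0\mu_1}$ is a convex combination in which the first point has weight at most $\sqrt{\mu_1/\mu_0}$. Applying (7) to all three points gives

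$$\frac{(\mu_0\mu_1)^{1/4}}{2n\tau}\le\sqrt{\mu_1/\mu_0}\cdot4n\sqrt{\mu_0}+4n\sqrt{\mu_1}=8n\sqrt{\mu_1}.$$

Thus $\mu_0/\mu_1\le(16n^2\tau)^4$. The values of $\mu$ along the path cover $[\delta,\sqrt\delta]$. Hence there are at least $\log(1/\delta)/(8\log(16n^2\tau))$ segments, and (4) completes the proof. □

**Remark 1.** For $\delta\le\mu\ll1/(n^2\tau)$, a direction of $\mathcal B$ behaves like a direction of $\mathcal N$ in a well-conditioned problem. Thus the dependence of (2) on $\sigma$ reflects the true behavior of the central path. Other orders $n$ are obtained by appending diagonal entries fixed at 1. Together with Theorem 2, the worst-case threshold is $2^{-L2^{\Theta(n^2)}}$. A short-step IPM started near the central solution with $\mu=1$ reaches it in $L2^{\mathcal O(n^2)}$ iterations, which matches Theorem 3(b) when $\tau$ is polynomial in $n$.

## 4 Lower bounds for the size of feasible solutions

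In this section we consider the feasible set of $(D)$ with $C=-I$. The next lemma turns a thin spectrahedron into such an LMI with only large solutions.

**Lemma 5.** *Let $M(u)=M_0+\sum_iu_iM_i$ be a symmetric pencil with a diagonal entry identically equal to 1. Let $N$ be a positive integer such that $NM_0,NM_1,\dots$ are integral. The LMI*

$$N\Big(y_0M_0+\sum_iy_iM_i\Big)\succeq I\tag{8}$$

*is feasible if and only if $M(u)\succ0$ for some $u$, and then it is strictly feasible. If $\lambda_{\min}(M(u))\le\kappa$ for all $u$, where $\kappa>0$, then every solution has $y_0\ge1/(2N\kappa)$. This bound remains true when the right hand side of (8) is relaxed to $\frac12I$.*

*Proof.* If $M(u)\succ0$, then a large multiple of $(1,u)$ is strictly feasible. A solution of the relaxed LMI has $y_0>0$, because of the constant diagonal entry. With $u_i:=y_i/y_0$, it gives $M(u)\succeq I/(2Ny_0)$. □

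### 4.1 Many variables

**Lemma 6.** *Let $\mathcal G$ be admissible, and let $\xi$ be a linear function with $|\xi(Z)|\le\|Z\|$. Define the pencil*

$$M(Z,Y,W):=X_{\mathcal G}(Z)\oplus S_{\mathcal G}(Y,W)\oplus\big(\xi(Z)-2g(Z,Y,W)\big).$$

*If $M\succeq0$, then its last entry is at most $\xi(Z^*)$. The pencil takes a positive definite value if and only if $\xi(Z^*)>0$.*

*Proof.* The pencil is affine by (3). If $M\succeq0$, then $g(Z^*,Y,W)\ge0$, since it is an inner product of positive semidefinite matrices. By (3) and Lemma 2(c),

$$2g(Z,Y,W)\ge2\operatorname{tr}(Z-Z^*)\ge\|Z-Z^*\|\ge\xi(Z)-\xi(Z^*).$$

This proves the first claim and the necessity of $\xi(Z^*)>0$.

Conversely, at $(Z^*,Y^*,W^*)$ the first two blocks are positive semidefinite and the last entry is $\xi(Z^*)$. If this entry is positive, then a short step toward $(I,I,0)$ makes $M$ positive definite. □

**Theorem 4.** *For $k\ge2$ and $L\ge7$, there is a strictly feasible LMI of the form (8), of order $n=12k+1$, with $m=18k^2+3k+1$ variables and data of size $L$, such that every solution satisfies*

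$$\log\|y\|\ge L\,2^{k^2-1}.$$

*The bound also holds when the right hand side is relaxed to $\frac12I$.*

*Proof.* Apply Lemma 6 to the squaring table and the function $\xi$ of (4). All coefficients of $M$ lie in $\{0,\pm1,-2,\varepsilon,-4\varepsilon\}$. Hence $N:=2^{L-1}$ gives data of size $L$. Each variable appears alone in some entry, so the coefficient matrices are linearly independent. Lemma 5 with $\kappa=\delta$, together with (4), gives

$$\log y_0\ge(L-2)2^{k^2}-(L-1)\ge L\,2^{k^2-1}.\qquad\square$$

**Remark 2.** The coefficient matrices in Theorem 4 have a positive definite linear combination. The degree of singularity used in [16] is therefore 1, and the hierarchy of variables constructed there is empty.

**Remark 3.** Write the LMI as $\sum_iy_iB_i\succeq I$. The equations $v^TB_iv=0$ and $v^Tv=1$ in $n$ variables have a sum-of-squares refutation of degree two,

$$-1=s(v)-\sum_iy_i\,v^TB_iv+\lambda(v^Tv-1),$$

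where $s$ is a sum of squares. Every such identity has $\lambda\ge1$ and $\sum_iy_iB_i\succeq\lambda I$. Its coefficients therefore need $2^{\Omega(n^2)}$ bits. The example of O'Donnell [15] needs $2^{\Omega(n)}$ bits.

### 4.2 Few variables

When $m$ is much smaller than $n$, the spare rows can be used to replace each squaring by an $h^{\rm th}$ power, at the cost of only two variables.

**Theorem 5.** *For $r\ge1$, $h\ge2$, and $L\ge7$, there is a strictly feasible LMI of the form (8), of order $n=r(h+3)+3$, with $m=2r+2$ variables and data of size $L$, such that every solution satisfies*

$$\log\|y\|\ge\tfrac17L\,h^r.$$

*The bound also holds when the right hand side is relaxed to $\frac12I$.*

*Proof.* Let $T(x,z,x',z')\in\mathbb S^{h+1}$ be the matrix of the quadratic form

$$\sum_{i=0}^{h-1}\big(v_{i+1}^2-2xv_iv_{i+1}+zv_i^2\big)-\tfrac12v_h^2+2x'v_0v_h-2z'v_0^2.$$

It is affine in its four arguments. With $\nu:=z-x^2$ and $\nu':=z'-x'^2$, the form equals

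$$\sum_{i=0}^{h-1}(v_{i+1}-xv_i)^2+\nu\sum_{i=0}^{h-1}v_i^2-2\big(\tfrac12v_h-x'v_0\big)^2-2\nu'v_0^2.\tag{9}$$

Put $\ell:=\lfloor(L-4)/2\rfloor\ge L/7$ and $\varepsilon:=2^{-\ell}$. We use the variables $\nu_0,x_1,z_1,\dots,x_r,z_r$, and we set $x_0:=\varepsilon$ and $z_0:=\varepsilon^2+\nu_0$. Let $M$ be the block diagonal sum of

$$T(x_{j-1},z_{j-1},x_j,z_j)\quad\text{and}\quad\begin{bmatrix}1&x_j\\ x_j&z_j\end{bmatrix},\qquad j=1,\dots,r,$$

and the three scalars $\nu_0$, $1-16\nu_0$, and $z_r-9\nu_0$. Write $\nu_j:=z_j-x_j^2$. Define $x_0^*:=\varepsilon$ and $x_j^*:=\frac12(x_{j-1}^*)^h$, so that $0<x_r^*\le\frac12\varepsilon^{h^r}$.

Suppose that $M\succeq0$. Then all $\nu_j\ge0$ and $\nu_0\le1/16$. If $|x_{j-1}|\le1/2$, then substituting $v_i=x_{j-1}^i$ in (9) and using $\sum_ix_{j-1}^{2i}\le4/3$ gives

$$\big(x_j-\tfrac12x_{j-1}^h\big)^2+\nu_j\le\nu_{j-1}.$$

By induction, $\nu_j\le\nu_0$ and $|x_j|\le\frac18+\frac14\le\frac12$ for all $j\ge1$. The function $x^h/2$ has Lipschitz constant at most $1/2$ on $[-\frac12,\frac12]$. Hence

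$$|x_j-x_j^*|\le\tfrac12|x_{j-1}-x_{j-1}^*|+\sqrt{\nu_0},$$

and so $|x_r-x_r^*|\le2\sqrt{\nu_0}$. It follows that $z_r=x_r^2+\nu_r\le2(x_r^*)^2+9\nu_0$. Thus the last entry of $M$ is at most $\kappa:=\frac12\varepsilon^{2h^r}$.

To make $M$ positive definite, take $x_j=x_j^*$ and $\nu_j=4^{-j}\nu_0$ with a sufficiently small $\nu_0>0$. The scalar blocks and the blocks of order two are then positive definite. For $x'=x^h/2$ and $|x|\le1/2$, the Cauchy–Schwarz inequality gives

$$2\big(\tfrac12v_h-x'v_0\big)^2=\tfrac12\Big(\sum_{i=0}^{h-1}x^{h-1-i}(v_{i+1}-xv_i)\Big)^2\le\tfrac23\sum_{i=0}^{h-1}(v_{i+1}-xv_i)^2.$$

With $\nu'=\nu/4$, the form (9) is at least $\frac13\sum_i(v_{i+1}-xv_i)^2+\frac12\nu v_0^2$, which is positive for $v\ne0$.

Finally, apply Lemma 5 with $N:=\varepsilon^{-2}$. The data are bounded by $16N\le2^L$, and each variable appears alone in some entry. We obtain $\log y_0\ge2\ell(h^r-1)\ge\ell h^r$. □

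Let $R(m,n,L)$ be the largest value of $\min\{\|y\|\mid y\text{ is feasible}\}$ over all feasible problems $(D)$ of order $n$ with at most $m$ variables and data of size $L$.

**Corollary 1.** *Let $L\ge7$, and let $n$ be sufficiently large.*

*(a) If $m$ is sufficiently large, then $L2^{\Omega(\min\{m,n^2\})}\le\log R(m,n,L)\le Ln^{\mathcal O(\min\{m,n^2\})}$.*

*(b) If $m=\Omega(n^2)$, then $\log R(m,n,L)=L2^{\Theta(n^2)}$.*

*(c) If $4\le m\le n^{1-\alpha}$ for a fixed $\alpha>0$, then $\log R(m,n,L)=Ln^{\Theta(m)}$.*

*Proof.* The upper bounds follow from Theorem 2(a). The order of an LMI can be increased by repeating a diagonal entry as a new block. For (a) and (b), use Theorem 4 with $k=\Theta(\min\{\sqrt m,n\})$. For (c), use Theorem 5 with $r=\lfloor m/2\rfloor-1\ge m/5$ and $h=\lfloor(n-3)/r\rfloor-3$. For large $n$ we have $h\ge n/m\ge n^\alpha$. □

## 5 The complexity of exact identification

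The bounds above concern the magnitude of numbers, and an algorithm might avoid writing those numbers down. We now give a conditional lower bound that applies to every algorithm.

A *straight-line program* of length $s$ starts from $v_0=1$ and computes $v_j=v_i\circ v_{i'}$ for $j=1,\dots,s$, where $i,i'<j$ and $\circ\in\{+,-,\times\}$. The problem PosSLP asks whether $v_s>0$. It lies in the counting hierarchy [2], as does semidefinite feasibility [10]. To our knowledge, no algorithm decides it in time $2^{o(s)}$.

**Theorem 6.** *From a straight-line program of length $s$, one can construct in polynomial time the following problems of order $n=\mathcal O(\sqrt s)$, with data of size $\mathcal O(\log s)$:*

*(a) an LMI that is strictly feasible if $v_s>0$ and infeasible otherwise;*

*(b) an SDO problem, satisfying the interior point condition, in which the last unit vector belongs to $\mathcal B$ if and only if $v_s>0$.*

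*Consequently, an algorithm for either question with running time $2^{o(n^2)}$ times a polynomial in the input length would decide PosSLP in time $2^{o(s)}$.*

*Proof.* After appending two operations that compute $2v_s-1$, we may assume that $v_s\neq0$. We construct an admissible map $\mathcal G$ and a linear function $\xi$ such that $\xi(Z^*)$ has the sign of $v_s$. Each $v_j$ is represented approximately by a quotient $a_j/b_j$. This allows us to scale down the inputs of later slopes until the unwanted products of Lemma 3 are negligible.

*The tables.* Put $h:=\lceil\sqrt{s/3}\rceil$, $k:=3h$, and $\eta:=1/(64k)$. The matrix $\mathcal G(Z)$ is the block diagonal sum of four tables. Each table reads its outputs from the corresponding diagonal block of $Z$.

The first is a squaring table with $\varepsilon=1/64$. It is chosen large enough to contain

$$\rho_d:=x_{t_d},\qquad t_d:=2s+2+(d-1)(h+3),\qquad d=1,\dots,k+1.$$

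Since $t_{k+1}=\mathcal O(s)$, its size is $\mathcal O(\sqrt s)$.

The second is a *scaling table* $[U\ \ V]$ with $U,V\in\mathbb R^{k\times k}$. Here $U_{d,i}:=\alpha_t$ for $t=(d-1)k+i$, and $V:=\operatorname{Diag}(\rho_1,\dots,\rho_k)$. Its $t^{\rm th}$ output is the entry $(i,k+d)$ of its block of $Z$. At a fixed point, this entry equals $\rho_d\alpha_t$ exactly. The third is a scaling table for numbers $\beta_t$.

The fourth is a product table of size $k$. The inputs of its slot $t$ are the $t^{\rm th}$ outputs of the two scaling tables. We denote its outputs by $\omega_t$.

It remains to specify $\alpha_t$ and $\beta_t$. Put $a_0:=b_0:=\eta$ and

$$a_j:=\eta(\omega_{3j-2}+\omega_{3j-1}),\qquad b_j:=\eta\,\omega_{3j},\qquad j=1,\dots,s.$$

For the operation $v_j=v_i\circ v_{i'}$, the pairs $(\alpha_t,\beta_t)$ for $t=3j-2,3j-1,3j$ are

$$\begin{array}{ll}(a_i,b_{i'}),\ (b_i,\pm a_{i'}),\ (b_i,b_{i'})&\text{if }\circ\text{ is }\pm,\\[2pt] (a_i,a_{i'}),\ (0,0),\ (b_i,b_{i'})&\text{if }\circ\text{ is }\times.\end{array}$$

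Unused slots receive zeros. The three slots of an operation have the same slope, and each slope contains at most $h$ operations. Let $\xi:=a_s$.

The map $\mathcal G$ is affine and involves only off-diagonal entries of $Z$. We have $\|G_0\|^2\le2\varepsilon^2+2k^2\eta^2=32^{-2}$. Each of the following four groups of entries contributes at most $\|Z\|^2$ to $\|\mathcal G_1(Z)\|^2$:

- the squaring table;
- the two copies of $\rho_1,\dots,\rho_k$;
- the inputs of the fourth table;
- the $2k^2$ entries $\alpha_t,\beta_t$, whose linear parts are bounded by $2\eta\|Z\|$.

Hence $\mathcal G$ is admissible. Also $|\xi(Z)|\le\|Z\|$.

*The fixed point.* From now on, all quantities are evaluated at $Z^*$. The squaring table does not depend on the other tables, so Lemma 4 applies to it. Since $(2\varepsilon)^2\le\varepsilon$, it gives $x_{t+l+1}\le x_t^{2^l}$. Let $\Gamma:=2^{2^s}$, which bounds every $|v_j|$. Our choice of $t_d$ gives

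$$0<\rho_{d+1}\le\rho_d^{2^{h+2}},\qquad\rho_1\le\eta/2,\qquad(13\Gamma)^s\rho_1<1.\tag{10}$$

The entries of $\mathcal G(Z^*)$ have absolute value at most 1. By Lemma 3, a slot of slope $d$ therefore satisfies $|\omega_t-\rho_d^2\alpha_t\beta_t|\le k\rho_{d+1}$.

Consider an operation $j$ of slope $d$ with $b_i,b_{i'}>0$. Write $r_i:=a_i/b_i$ and $B:=\eta\rho_d^2b_ib_{i'}$. Since $2\eta k\le1$,

$$|a_j-B\,(r_i\circ r_{i'})|\le\rho_{d+1},\qquad|b_j-B|\le\rho_{d+1}.\tag{11}$$

We show by induction that, if $j$ is the $l^{\rm th}$ operation of slope $d$, then

$$\rho_{d+1}\le\rho_1B,\qquad b_j\ge\rho_d^{2^{l+2}-3}.\tag{12}$$

By (10) and the induction hypothesis, $b_0$ and all denominators of smaller slope are at least $\rho_d$. Thus $b_i,b_{i'}\ge\rho_d^{2^{l+1}-3}$. Since $\eta\ge2\rho_d$, we get $B\ge2\rho_d^{2^{l+2}-3}$. As $l\le h$, (10) gives the first inequality in (12). Then (11) gives $b_j\ge B/2$, which proves the second.

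Let $r:=r_i\circ r_{i'}$. By (11) and (12), $r_j=(r+\vartheta)/(1+\vartheta')$ with $|\vartheta|,|\vartheta'|\le\rho_1$. Hence $|r_j-r|\le2\rho_1(1+|r|)$.

Put $E_j:=\max_{i\le j}|r_i-v_i|$, so that $E_0=0$. If $E_{j-1}\le1$, then $|r-v_j|\le3\Gamma E_{j-1}$ and $|r|\le4\Gamma$. Consequently,

$$E_j\le3\Gamma E_{j-1}+10\Gamma\rho_1.$$

By induction and (10), $E_j\le(13\Gamma)^j\rho_1<1$. Since $v_s$ is a nonzero integer and $b_s>0$, the number $\xi(Z^*)=a_s$ has the sign of $v_s$.

*The two problems.* Part (a) follows from Lemmas 6 and 5 with $N=64k$. For (b), take

$$\min\{\operatorname{tr}Z\mid X_{\mathcal G}(Z)\oplus(\xi(Z))\succeq0\}.$$

The function $\xi$ is nonzero and $\xi(I)=0$, so a small perturbation of $Z=I$ is strictly feasible. Choose a symmetric $\Xi$ with $\langle\Xi,X_{\mathcal G}(Z)\rangle=\xi(Z)$. Then $(I-\lambda\Xi)\oplus(\lambda)$ is strictly dual feasible for small $\lambda>0$.

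If $\xi(Z^*)>0$, then $Z^*$ is optimal and the last unit vector lies in $\mathcal B$. Conversely, an optimal solution with $\xi(Z)>0$ is a local minimizer of the convex problem without the last block, and hence a global one. By Lemma 2(c) it equals $Z^*$. This completes the proof. □

## 6 Concluding remarks

We showed that the precision needed to read the optimal partition from the central path is $L2^{\Theta(n^2)}$ bits in the worst case, even for strictly complementary problems that satisfy the interior point condition. The same order governs the size of the smallest solution of an LMI. The cause is not a large degree of singularity. It is the matrix product that complementarity enforces, which can hold quadratically many arithmetic operations.

Our results leave three matters open. For $m$ between $n^{1-o(1)}$ and $o(n^2)$, a logarithmic factor remains in the exponent of Corollary 1(a). Theorem 3(b) concerns polygonal paths and does not cover methods that follow curved arcs; see [11] for recent work on superlinear IPMs. Finally, Theorem 6 is a reduction, so it does not exclude a polynomial exact algorithm for SDO. It shows that running time $2^{o(n^2)}$ would already require a subexponential algorithm for PosSLP.

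## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2(1):140–178, 2018.

[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing*, 38(5):1987–2006, 2009.

[3] S. Basu and A. Mohammad-Nezhad. On the central path of semidefinite optimization: Degree and worst-case convergence rate. arXiv:2105.06630, 2021.

[4] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[5] G. Bodwin, G. Hoppenworth, and O. Trabelsi. Bridge girth: A unifying notion in network design. In *Proceedings of FOCS*, 2023.

[6] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas. On the local stability of semidefinite relaxations. *Mathematical Programming*, 193:629–663, 2022.

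[7] J. Elliott, C. Ickstadt, T. Theobald, and E. Tsigaridas. On the equivalence of semidefinite programming and zero-sum semidefinite games. arXiv:2604.22495, 2026.

[8] M. Halická, E. de Klerk, and C. Roos. On the convergence of the central path in semidefinite optimization. *SIAM Journal on Optimization*, 12(4):1090–1099, 2002.

[9] T. Illés, J. Peng, C. Roos, and T. Terlaky. A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems. *SIAM Journal on Optimization*, 11(2):320–340, 2000.

[10] A. Meiburg. $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.

[11] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.

[12] A. Mohammad-Nezhad and T. Terlaky. On the identification of optimal partition for semidefinite optimization. Technical Report 17T-008, Lehigh University, 2017.

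[13] A. Mohammad-Nezhad and T. Terlaky. A rounding procedure for semidefinite optimization. Technical Report 17T-009, Lehigh University, 2017.

[14] R. D. C. Monteiro and S. J. Wright. Local convergence of interior-point algorithms for degenerate monotone LCP. *Computational Optimization and Applications*, 3:131–155, 1994.

[15] R. O'Donnell. SOS is not obviously automatizable, even approximately. In *Proceedings of ITCS*, 2017.

[16] G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? arXiv:2103.00041, 2021.

[17] L. Porkolab and L. Khachiyan. On the complexity of semidefinite programs. *Journal of Global Optimization*, 10:351–365, 1997.

[18] M. V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. *Mathematical Programming*, 77:129–162, 1997.

[19] C. Roos, T. Terlaky, and J.-P. Vial. *Interior Point Methods for Linear Optimization*. Springer, 2005.

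[20] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, volume II, pages 939–945. North-Holland, 1978.

[21] V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376:406–443, 1987.

[22] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10(4):1228–1248, 2000.

[23] S. P. Tarasov and M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Applied Mathematics*, 156(11):2070–2078, 2008.

[24] Y. Ye. On the finite convergence of interior-point algorithms for linear programming. *Mathematical Programming*, 57(1):325–335, 1992.
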